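\documentclass[a4paper,10pt,fleqn]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{{\cal S}_\varepsilon}
\newcommand{\lo}{\sigma_{\rm lo}}
\newcommand{\hi}{\sigma_{\rm hi}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\newenvironment{proof}{\noindent {\it Proof.}} {\hspace*{\fill}$\Box$\\}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{The Order of Smoothness of the Regularized\\
Parameter-to-Solution Map in Bingham Pipe Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
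Gwinner's approach to parameter identification in variational inequalities of the second kind smooths the modulus function on a scale $\eps$ to obtain a differentiable parameter-to-solution map. We determine how much more than one derivative this yields for Bingham flow in a pipe, when viscosity and yield stress range over a box in $L^\infty$ and the velocity is measured in $H^1_0$. For a circular pipe with constant pressure drop, every Lipschitz continuous smoothing density and every box that contains a flowing fluid, the supremum of the H\"older exponents of the derivative is of exact order $\sqrt\eps$ as $\eps\to0$. The loss of smoothness occurs at measurable parameters arbitrarily close to constants, along a fixed smooth direction. If the lower bound for the yield stress is zero and the symmetrized density is maximal at the origin, we compute the supremum for every smooth simply connected cross-section and every nonzero bounded load. It equals $1/(K-1)$ whenever the ellipticity ratio $K^2$ of the linearized equation over the box exceeds $4$. For generic observations the output least squares functional suffers the same loss, so that it is not twice differentiable on the box.
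\end{abstract}

\begin{quote}
2020 Mathematics Subject Classification: 49J40, 49N45, 35B30, 35J62, 76A05\\
Keywords and phrases: Parameter identification, variational inequality of the second kind, Bingham fluid, regularization, H\"older continuous derivative, higher integrability, laminates
\end{quote}

\section{Introduction}\label{sec:1}

This paper concerns the regularization approach of Gwinner \cite{Gwi20} to parameter identification in variational inequalities of the second kind. Among the applications named in \cite{Gwi20} is the laminar flow of a Bingham fluid in a pipe with cross-section $\Omega\subset\R^2$, see \cite{Glo84}. The {\it direct} problem asks for the axial velocity $u\in H^1_0(\Omega)$ such that, for all $v\in H^1_0(\Omega)$,
\begin{equation}\label{VI}
\int_\Omega e\,\nabla u\cdot\nabla(v-u)\,dx+\int_\Omega f\,(|\nabla v|-|\nabla u|)\,dx\ \ge\ \int_\Omega g\,(v-u)\,dx\,.
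\end{equation}
The load $g$ is the pressure drop per unit length. The {\it inverse} problem is to recover the viscosity $e$ and the yield stress $f$ from an observation of $u$. These are the ellipticity and friction parameters of \cite{Gwi18,Gwi20}, and they are sought in a box $Q\subset L^\infty(\Omega)^2$ given by constant pointwise bounds.

The map $(e,f)\mapsto u$ is Lipschitz continuous but in general not differentiable. In \cite{Gwi20} the modulus is therefore smoothed on a scale $\eps$ by convolution with a density $\rho$. The resulting solution map $\Se$ is differentiable \cite[Theorem 3.8]{Gwi20}, which leads to optimality conditions of first order. Newton's method and conditions of second order call for another derivative, and the usual analysis of gradient methods calls for a Lipschitz continuous first derivative. One might expect to obtain these by choosing a smoother density.

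Our objective is to show that this is impossible and to find how much smoothness there is. Let $\alpha_\eps(Q)$ be the supremum of the H\"older exponents of the derivative of $\Se:Q\to H^1_0(\Omega)$. The density is assumed to be Lipschitz continuous and may well be analytic. There are two main results.

First, take a circular pipe, a constant pressure drop, and any box that contains a fluid which flows. Then for small $\eps$,
\[
c\,\sqrt\eps\ \le\ \alpha_\eps(Q)\ \le\ C\,\sqrt\eps
\]
with positive constants $c,C$ (Theorem \ref{th-pipe} and Corollary \ref{cor-pipe}). The box may be arbitrarily thin. The upper bound holds at a single parameter, along a fixed smooth direction, and in $e$ and $f$ separately.

Secondly, let the bounds be $\underline e\le e\le\overline e$ and $0\le f\le\overline f$, and let $\rho(s)+\rho(-s)$ be maximal at $s=0$, as it is for the common smoothings. Then for every smooth simply connected cross-section and every bounded load $g\ne0$,
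\[
\alpha_\eps(Q)=\frac1{K_\eps-1}\,,\qquad
K_\eps=\Big(\frac{\overline e+2\rho(0)\,\overline f/\eps}{\underline e}\Big)^{1/2},
\]
provided $K_\eps>2$ (Theorem \ref{th-exact}). Moreover, a generic parameter, in the sense of Baire category for the $L^1$ metric, admits no better exponent.

Both results rest on the boundedness of the plastic part of the stress. It implies that a Taylor expansion of order $1+\alpha$ forces higher integrability of the gradient of the sensitivity, in our examples up to the exponent $2+2\alpha$. We then construct flows whose sensitivities lack this integrability.

Let us review the related literature. Differentiability of solution maps for equations that are nonlinear in the gradient is well studied; see Casas and Fern\'andez \cite{CasFer93}. The use of higher integrability in the sense of Meyers \cite{Mey63} to obtain Fr\'echet derivatives is known, see Wachsmuth \cite{Wac14}, and our lower bound for $\alpha_\eps(Q)$ is a quantitative form of this idea. Closest in subject are Hannukainen, Hyv\"onen and Mustonen \cite{HHM19}. They prove Fr\'echet differentiability with respect to a H\"older continuous coefficient in a smoothed $p$-Laplace equation, and their remainder has an unspecified order greater than one. Conditions of second order for a smoothed evolution variational inequality are derived in \cite{MMW19}, and the recovery of a boundary friction threshold in a smoothed model is analyzed in \cite{BKOR26}. These works give sufficient conditions for smoothness. We know of no earlier upper bound for the smoothness of $\Se$.

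For linear equations in the plane, the optimal integrability exponent is due to Astala \cite{Ast94} and Leonetti and Nesi \cite{LeoNes97}, and we use the operator form of Astala, Iwaniec and Saksman \cite{AIS01}. Its sharpness for scalar coefficients was conjectured by Milton and proved with staircase laminates by Faraco \cite{Far03}; see also \cite{AFS08}. Singularities at the common vertex of several sectors are classical \cite{PicSpa72,Kel75}. We borrow both devices. They do not apply directly, because the coefficient of our linearized equation is not free: it depends on the gradient of the flow, which must solve the nonlinear equation with the prescribed load. The flow and its sensitivity therefore have to be constructed together.

The paper proceeds as follows. Section 2 fixes the framework. Section 3 proves the lower bound for $\alpha_\eps(Q)$ and the implication from smoothness to integrability. Section 4 contains the two constructions. Section 5 draws the consequences for the least squares problem, and section 6 lists what remains open.

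\section{The Bingham problem and a framework for its regularization}\label{sec:2}

Let $\Omega\subset\R^2$ be a bounded simply connected domain with $C^\infty$ boundary, and let $g\in L^\infty(\Omega)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and equip $V=H^1_0(\Omega)$ with the norm $\|v\|_V=\|\nabla v\|_2$. Differential equations are understood in the weak sense. For constants $0<\underline e<\overline e$ and $0\le\underline f<\overline f$ put
\[
R=[\underline e,\overline e]\times[\underline f,\overline f]\,,\qquad
Q=\{q=(e,f)\in L^\infty(\Omega)^2:\ q(x)\in R\ \mbox{ a.e.}\}\,.
\]
We call such a set $Q$ a {\it box}. Its interior is taken in $L^\infty(\Omega)^2$.

Throughout, $\rho$ is a Lipschitz continuous, hence bounded, probability density on $\R$ with finite absolute mean. The smoothed modulus of \cite{Gwi20} is
\[
M_\eps(t)=\int_\R\big[(t-\eps s)_++(-t-\eps s)_+\big]\rho(s)\,ds\,.
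\]
Its derivative is $\phi_\eps(t):=\phi(t/\eps)$, where $\phi(t)=\int_{-t}^t\rho(s)\,ds$. On $[0,\infty)$ the function $\phi$ is nondecreasing, starts at $0$ and tends to $1$. We set
\[
m=\max\phi'=\max_s\,[\rho(s)+\rho(-s)]\,.
\]

\begin{example}\label{ex-dens}
The first two densities listed in \cite{Gwi20} give $\phi(t)=\tanh(t/2)$ and $M_\eps(t)=\sqrt{t^2+4\eps^2}$, respectively. Both are analytic and satisfy $m=\phi'(0)=1/2$. The density $\frac12\exp(-|s|)$ gives Papanastasiou's law $\phi(t)=1-\exp(-t)$ for $t\ge 0$, with $m=\phi'(0)=1$.
\end{example}

For $\xi\in\R^2$ and $q=(e,f)\in\R^2$ define
\[
\Phi(\xi)=\mu_\eps(|\xi|)\,\xi\,,\qquad
a(q,\xi)=e\,\xi+f\,\Phi(\xi)\,,\qquad
A(q,\xi)=eI+fD\Phi(\xi)\,,
\]
where $\mu_\eps(t)=\phi_\eps(t)/t=\int_0^1\phi_\eps'(st)\,ds$. Note that $a$ is linear in $q$ and that $|\Phi|\le1$. We have
\[
D\Phi(\xi)=\mu_\eps(|\xi|)\,I+(\phi_\eps'-\mu_\eps)(|\xi|)\,\frac{\xi\otimes\xi}{|\xi|^2}\,.
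\]
The functions $\mu_\eps$ and $\phi'_\eps$ are bounded and Lipschitz continuous and agree at $0$. Hence $D\Phi$ is bounded and Lipschitz continuous. The symmetric matrix $A(q,\xi)$ has the eigenvalues
\begin{equation}\label{eig}
e+f\phi_\eps'(|\xi|)\ \mbox{ along }\xi\,,\qquad e+f\mu_\eps(|\xi|)\ \mbox{ orthogonal to }\xi\,.
\end{equation}
For $q\in R$ they lie in $[\underline e,\Lambda]$, where
\[
\Lambda=\overline e+\overline f\,m/\eps\,,\qquad\mbox{and we put}\quad K_\eps=(\Lambda/\underline e)^{1/2}.
\]

Replacing the modulus in (\ref{VI}) by $M_\eps$ gives the regularized problem
\begin{equation}\label{VE}
u\in V\,,\qquad -\dv a(q,\nabla u)=g\,.
\end{equation}
By strong monotonicity it has a unique solution $u=\Se(q)$ for every $q$ in any box. For a direction $h=(\delta e,\delta f)\in L^\infty(\Omega)^2$, the {\it sensitivity} $w=L(q)h$ is the unique solution of
\begin{equation}\label{LIN}
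w\in V\,,\qquad \dv\big(A(q,\nabla u)\nabla w+a(h,\nabla u)\big)=0\,.
\end{equation}

We shall use two stability estimates. Let $q\in Q$, $u=\Se(q)$ and $u^*,w^*\in V$. Let $T,T'\in L^2(\Omega)^2$ satisfy $-\dv T=g$ and $\dv T'=0$. Testing with the differences gives
\begin{align}
\underline e\,\|u-u^*\|_V&\le\|T-a(q,\nabla u^*)\|_2\,,\label{stab1}\\
\underline e\,\|L(q)h-w^*\|_V&\le\|T'-A(q,\nabla u)\nabla w^*-a(h,\nabla u)\|_2\,.\label{stab2}
\end{align}
Apply these at $q_j$, with $u^*,w^*,T,T'$ taken from the solutions and fluxes at $q$. Dominated convergence then shows that, for $q_j,q\in Q$ and fixed $h$,
\begin{equation}\label{L1cont}
\|q_j-q\|_1\to0\quad\Longrightarrow\quad \Se(q_j)\to\Se(q)\ \mbox{ and }\ L(q_j)h\to L(q)h\ \mbox{ in }V\,.
\end{equation}

Theorem \ref{th-holder} below shows that $L$ is the Fr\'echet derivative of $\Se$. We define $\alpha_\eps(Q)$ as the supremum of all $\alpha\in(0,1]$ for which there is a constant $C$ with
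\begin{equation}\label{holder}
\|L(\tilde q)h-L(q)h\|_V\le C\,\|\tilde q-q\|_\infty^\alpha\,\|h\|_\infty\qquad\forall\, q,\tilde q\in Q,\ h\in L^\infty(\Omega)^2.
\end{equation}
Our counterexamples violate a much weaker property. Suppose that $q+th$ lies in some box for small $t\ge0$. We say that $\Se$ {\it has an expansion of order $1+\alpha$ at $q$ along $h$} if there is $w\in V$ with
\begin{equation}\label{expan}
\|\Se(q+th)-\Se(q)-tw\|_V={\cal O}(t^{1+\alpha})\qquad\mbox{as }t\downarrow0\,.
\end{equation}
In that case $w=L(q)h$ by Theorem \ref{th-holder}. Integration along segments shows that (\ref{holder}) implies (\ref{expan}) at every interior point of $Q$ and along every direction.

\section{Differentiability of the regularized solution map}\label{sec:3}

\subsection{An estimate for linear equations}

For $K>1$ put
\[
p(K)=\frac{2K}{K-1}=2+\frac2{K-1}\,,
\]
and let $p(1)=\infty$. We use the following theorem of Astala, Iwaniec and Saksman \cite{AIS01}; see also \cite[Chapter 14]{AIM09}. Let ${\cal B}$ be the Beurling transform, let $\mu$ be measurable with $|\mu|\le k<1$, and let $1+k<p<1+1/k$. Then $I-\mu{\cal B}$ is invertible on $L^p(\C)$, and the norm of the inverse is bounded in terms of $k$ and $p$. The following consequence is known, and we include its proof for completeness.

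\begin{lemma}\label{lem-Lp}
Let $A$ be a measurable field of symmetric matrices with eigenvalues in $[c_0,K^2c_0]$, where $c_0>0$, and let $2\le p<p(K)$. If $F\in L^p(\Omega)^2$ and $w\in V$ satisfy $\dv(A\nabla w+F)=0$, then
\[
\|\nabla w\|_p\le C(\Omega,c_0,K,p)\,\|F\|_p\,.
\]
\end{lemma}

\begin{proof}
We may assume $K>1$ and $c_0=1/K$. A conformal or anticonformal change of variables preserves the form of the equation and the eigenvalues of $A$. The Riemann map of $\Omega$ extends to a diffeomorphism of the closures, so we may take $\Omega$ to be the unit disc. Odd reflection under $z\mapsto1/\bar z$ extends $w$ to a solution of an equation of the same kind on the disc $B_2$ of radius $2$. This increases the norms of $F$ by at most a constant factor.

Let $w^*$ have mean zero and satisfy $(\partial_2w^*,-\partial_1w^*)=A\nabla w+F$, and put $W=w+iw^*$. Then
\[
2W_{\bar z}=(I-A)\nabla w-F\,,\qquad 2\overline{W_z}=(I+A)\nabla w+F\,.
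\]
Hence $|W_{\bar z}|\le k|W_z|+|F|$ with $k=(K-1)/(K+1)$. The energy estimate and Sobolev's inequality bound the $L^p(B_2)$ norm of $W$ by $C\|F\|_2$.

Choose $\zeta\in C_c^\infty(B_2)$ equal to $1$ on the unit disc, and let $U=(\zeta W)_{\bar z}$, so that ${\cal B}U=(\zeta W)_z$. Then $U-\mu{\cal B}U=G$, where $\mu$ and $G$ vanish outside $B_2$, $|\mu|\le k$, and $\|G\|_{L^p(\C)}\le C\|F\|_p$. Since $1+1/k=p(K)$, this equation has a solution in $L^p(\C)$ of norm at most $C\|F\|_p$. That solution vanishes outside $B_2$ and so belongs to $L^2(\C)$, where the equation is uniquely solvable. It thus equals $U$, and the boundedness of ${\cal B}$ on $L^p(\C)$ gives the claim.
\end{proof}

Write $g=\dv G$ with a bounded field $G$. Then (\ref{VE}) reads $\dv(e\nabla u+F)=0$ with the bounded field $F=f\Phi(\nabla u)+G$. Hence
\begin{equation}\label{u-Lp}
\sup_{q\in Q}\|\nabla\Se(q)\|_p<\infty\qquad\mbox{for }2\le p<p(K_e)\,,\quad K_e:=(\overline e/\underline e)^{1/2}<K_\eps\,.
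\end{equation}

\subsection{H\"older continuity of the derivative}

The superposition operator of $\Phi$ is not Fr\'echet differentiable on $L^2(\Omega)^2$. The classical implicit function theorem, which is used in \cite{Gwi20}, therefore does not apply to (\ref{VE}) in $V$. We argue directly.

\begin{theorem}\label{th-holder}
Let $0<\alpha\le1$ and $\alpha<1/(K_\eps-1)$. Then (\ref{holder}) holds, and
\[
\|\Se(\tilde q)-\Se(q)-L(q)(\tilde q-q)\|_V\le C\,\|\tilde q-q\|_\infty^{1+\alpha}\qquad\forall\,q,\tilde q\in Q\,.
\]
In particular $\alpha_\eps(Q)\ge\min\{1,1/(K_\eps-1)\}$.
\end{theorem}

\begin{proof}
Put $p=2+2\alpha<p(K_\eps)$. Let $u=\Se(q)$, $\tilde u=\Se(\tilde q)$, $z=\tilde u-u$ and $d=\|\tilde q-q\|_\infty$. Abbreviate
\[
A=A(q,\nabla u)\,,\qquad\tilde A=A(\tilde q,\nabla\tilde u)\,,\qquad\bar A=\int_0^1A(q,\nabla u+s\nabla z)\,ds\,.
\]
The field $\bar A\nabla z+a(\tilde q-q,\nabla\tilde u)$ is divergence free. By Lemma \ref{lem-Lp} and (\ref{u-Lp}),
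\[
\|\nabla z\|_p\le Cd\,,\qquad\|\nabla w\|_p\le C\|h\|_\infty\quad\mbox{for }w=L(q)h\,.
\]
Since $D\Phi$ is bounded and Lipschitz continuous,
\[
|\bar A-A|+|\tilde A-A|\le C(d+|\nabla z|^\alpha)\,.
\]
We apply (\ref{stab2}) twice, and use H\"older's inequality with $(1+\alpha)/p=1/2$:
\begin{align*}
\underline e\,\|L(\tilde q)h-w\|_V&\le\|(\tilde A-A)\nabla w\|_2+C\|h\|_\infty\|\nabla z\|_2\le C(d+d^\alpha)\|h\|_\infty\,,\\
\underline e\,\|L(q)(\tilde q-q)-z\|_V&\le\|(\bar A-A)\nabla z\|_2+Cd\,\|\nabla z\|_2\le C(d^2+d^{1+\alpha})\,.
\end{align*}
As $d$ is bounded on $Q$, both assertions follow.
\end{proof}

\subsection{Smoothness implies integrability}

The preceding proof used that sensitivities have gradients in $L^{2+2\alpha}$. We now show that this is nearly necessary, even for a single point and a single direction.

\begin{proposition}\label{prop-nec}
Let $q\in Q$ and $0<\alpha\le1$. If $\Se$ has an expansion of order $1+\alpha$ at $q$ along $h$, then
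\[
\nabla L(q)h\in L^p(\Omega)^2\qquad\mbox{for }2\le p<\min\{2+2\alpha,\ p(K_e)\}\,.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)^2$ onto $\{\nabla v:v\in V\}$. By Lemma \ref{lem-Lp} with $A=I$, it is bounded on $L^r(\Omega)^2$ for $2\le r<\infty$. Write $(e_t,f_t)=q+th$, $u_t=\Se(q+th)$, $u=u_0$ and $w=L(q)h$. By (\ref{VE}),
\[
H_t:=\Pi(e_t\nabla u_t-e\nabla u)=\Pi\big(f\Phi(\nabla u)-f_t\Phi(\nabla u_t)\big)\,.
\]
Since $|\Phi|\le1$, we have $\|H_t\|_r\le C_r$ for every $r<\infty$ and all small $t$. On the other hand, (\ref{expan}) gives
\[
\|H-t^{-1}H_t\|_2\le Ct^\alpha\,,\qquad\mbox{where }H:=\Pi(e\nabla w+\delta e\,\nabla u)\,.
\]
By Chebyshev's inequality, for $s>0$,
\[
\big|\{|H|>s\}\big|\le C_r'\,(ts)^{-r}+C\,t^{2\alpha}s^{-2}.
\]
Fix $\theta\in(0,1)$, take $t=s^{-\theta}$ for large $s$, and choose $r\ge4/(1-\theta)$. The right-hand side is then ${\cal O}(s^{-2-2\alpha\theta})$. Hence $H\in L^p(\Omega)^2$ for all $p<2+2\alpha$. Finally,
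\[
\dv(e\nabla w+\delta e\,\nabla u-H)=0\,,
\]
and the claim follows from (\ref{u-Lp}) and Lemma \ref{lem-Lp} with $A=eI$.
\end{proof}

\section{Upper bounds for the order of smoothness}\label{sec:4}

\subsection{Flow in a circular pipe}

In this subsection $\Omega$ is the unit disc and $g=2$. Any other constant pressure drop $g>0$ reduces to this case by scaling $e$ and $f$. A homogeneous Bingham fluid with yield stress $f_0$ flows precisely when $f_0<1$. If $f_0>0$, it then has a rigid core of radius $f_0$.

We perturb such a fluid slightly, so that a thin nearly rigid ring, pinched at one point, forms just outside the core. The velocity stays Lipschitz continuous. The linearized equation, however, has a coefficient of size $1/\eps$ in two wedges that meet at the pinch.

\begin{theorem}\label{th-pipe}
Let $e_0>0$, $0<f_0<1$ and $0<\delta\le1/2$. There are $C_0,\eps_0>0$ and $\chi\in C^\infty(\overline\Omega)$ with the following property. For every $\eps\in(0,\eps_0)$ there is a function $\lambda$ with $\|\lambda-1\|_\infty\le\delta$ such that, at
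\[
q=(\lambda e_0,\lambda f_0)\,,
\]
the map $\Se$ has no expansion of order $1+\alpha$ with $C_0\sqrt\eps<\alpha\le1$, either along $(\chi,0)$ or along $(0,\chi)$.
\end{theorem}

\begin{proof}
Let $k(t)=e_0t+f_0\phi_\eps(t)$ for $t\ge0$. Its inverse $b$ is of class $C^1$, with $0<b'\le1/e_0$. For the constant parameter $(e_0,f_0)$, the solution of (\ref{VE}) is $\int_{|x|}^1b(r)\,dr$, and its stress is $-x$.

Since $\phi$ is of class $C^1$ and goes from $0$ to $1$, we can choose $t_0>0$ and $\beta>0$ such that
\begin{equation}\label{choice}
\phi'(t_0)>0\,,\qquad r_*:=f_0+e_0\beta<1\,,\qquad 1<\frac{r_*}{f_0\,\phi(t_0)}<1+\frac\delta2\,.
\end{equation}
A small number $\eta\in(0,1/4)$ will be fixed in Step 3. The constants in ${\cal O}(\eta)$ are independent of $\eta$ and $\eps$, and $o(1)$ refers to $\eps\to0$ with $\eta$ fixed. Put $\kappa=t_0\eps/\beta$, and assume $\kappa<1$.

\medskip
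{\it Step 1: The velocity}

For $y=(y_1,y_2)\in[-\pi,\pi]\times\R$ let
\[
d(y)=\max\big\{0,\ \min\{|y_1|-2|y_2|,\ \eta-|y_2|\}\big\}\,,\qquad Z=\{y:|y_2|<\eta\,d(y)\}\,,
\]
and define
\[
\Psi(y)=\begin{cases}\kappa\,y_2&\mbox{on }Z\,,\\ y_2-(1-\kappa)\,\eta\,d(y)\sgn y_2&\mbox{off }Z\,.\end{cases}
\]
The function $\Psi$ is continuous and even in $y_1$, and $|\Psi|\le|y_2|$. It equals $y_2$ for $|y_2|\ge\eta$ and does not depend on $y_1$ for $|y_1|\ge2\eta$. Off $Z$ we have $1\le\partial_2\Psi\le1+2\eta$ and $|\partial_1\Psi|\le\eta$. Moreover, $\Psi$ is affine on each cell cut out by the twelve lines that make up the sets
\begin{gather*}
|y_1|=2|y_2|\,,\qquad|y_2|=\eta\,,\qquad|y_1|-|y_2|=\pm\eta\,,\\
(1+2\eta)|y_2|=\eta|y_1|\,,\qquad(1+\eta)|y_2|=\eta^2.
\end{gather*}
Each of these lines has the form $y_2=cy_1+c'$ with $|c|\le1$.

Near $y=0$ the set $Z$ consists of two opposite wedges around the $y_1$-axis, each of half-angle $\theta_0=\arctan(\eta/(1+2\eta))<\pi/6$. In the remaining sectors at $0$, $|\nabla\Psi|$ takes only two values, namely $1$ and a number $\omega\ge1$.

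Since $\int_0^\infty\phi_\eps'=1$, there is $t_1\in[\beta,\beta+\eta]$ with
\begin{equation}\label{t1}
\phi_\eps'(t_1)+\phi_\eps'(\omega t_1)\le2/\eta\,.
\end{equation}
Put $r_0=k(t_1)=r_*+{\cal O}(\eta)+o(1)$. For small $\eta$ and $\eps$ we have $r_0\exp\eta<r_1:=(1+r_*)/2$. On the punctured disc we use the logarithmic polar coordinates
\[
x=r_0\exp(y_2)\,(\cos y_1,\sin y_1)\,.
\]
They multiply lengths by the factor $|x|$ and preserve angles. Define
\[
u(x)=\int_{r_0\exp\Psi(y)}^1b(r)\,dr\,.
\]
This function is Lipschitz continuous and belongs to $V$. Outside the ring $\{|y_2|<\eta\}$ it is the radial solution. Further,
\begin{equation}\label{gradu}
|\nabla u|=\exp(\Psi-y_2)\;b(r_0\exp\Psi)\;|\nabla_y\Psi|\,.
\end{equation}
As $b(r_0)=t_1$ and $b'\le1/e_0$, we find in the ring
\begin{equation}\label{gradring}
|\nabla u|=\eps\,(t_0+{\cal O}(\eta))\ \mbox{ on }Z\,,\qquad|\nabla u|=\beta+{\cal O}(\eta)\ \mbox{ off }Z\,.
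\end{equation}

\medskip
{\it Step 2: A stress parallel to $\nabla u$}

Let $\vartheta=\partial_1\Psi/\partial_2\Psi$. This function is constant on each cell, odd in $y_1$, and bounded by $\eta$. It vanishes unless $|y_1|\le2\eta$ and $|y_2|\le\eta$. Let $y_1=Y(z,y_2)$ be the integral curve of the field $(\vartheta,1)$ with $Y=z$ for $y_2\le-\eta$.

Along a curve with $|dy_1/dy_2|\le\eta$, each function $y_2-cy_1$ with $|c|\le1$ is strictly increasing. Thus an integral curve crosses each of the twelve lines at most once, and from any point it enters a uniquely determined cell. The curves are therefore unique and polygonal, and $Y$ is continuous and piecewise affine. When a curve crosses a line of slope $c$, and $\vartheta$ jumps there from $\vartheta^-$ to $\vartheta^+$, the derivative $Y_z$ is multiplied by
\[
\frac{1-c\vartheta^+}{1-c\vartheta^-}=1+{\cal O}(\eta)\,.
\]
Hence $Y_z=1+{\cal O}(\eta)$. Since $Y=z$ for $|z|\ge2\eta$, the map $(z,y_2)\mapsto(Y,y_2)$ is a bi-Lipschitz map of the strip onto itself. Define $j$ by
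\[
j\big(Y(z,y_2),y_2\big)\,Y_z(z,y_2)=\int_{-\infty}^{y_2}2r_0^2\exp(2s)\,Y_z(z,s)\,ds\,.
\]
Then $j$ is even in $y_1$, and $j=(1+{\cal O}(\eta))\,|x|^2$.

The gradient $\nabla_yu$ is a negative multiple of $(\vartheta,1)$. So there is a function $\sigma>0$ with $\sigma\nabla_yu=-j\,(\vartheta,1)$. For $v\in C_c^\infty(\Omega)$, integration by parts along the curves gives
\begin{align*}
\int_\Omega\sigma\nabla u\cdot\nabla v\,dx&=-\int j\,(\vartheta,1)\cdot\nabla_yv\,dy=-\iint j\,Y_z\,\frac{d}{dy_2}\,v(Y,y_2)\,dy_2\,dz\\
&=\iint2|x|^2\,v\,Y_z\,dy_2\,dz=\int_\Omega2v\,dx\,.
\end{align*}
Thus $-\dv(\sigma\nabla u)=2$. Moreover,
\[
\sigma|\nabla u|=\frac{j\sqrt{1+\vartheta^2}}{|x|}=(1+{\cal O}(\eta))\,|x|\,.
\]

\medskip
{\it Step 3: The parameter}

Put $\lambda=\sigma|\nabla u|/k(|\nabla u|)$ and $q=(\lambda e_0,\lambda f_0)$, so that $a(q,\nabla u)=\sigma\nabla u$. Outside the ring, $k(|\nabla u|)=|x|$, and hence $\lambda=1+{\cal O}(\eta)$. In the ring, $|x|=r_*+{\cal O}(\eta)+o(1)$, and (\ref{gradring}) gives
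\[
\lambda=\frac{r_*}{f_0\,\phi(t_0)}+{\cal O}(\eta)+o(1)\ \mbox{ on }Z\,,\qquad\lambda=1+{\cal O}(\eta)+o(1)\ \mbox{ off }Z\,.
\]
By (\ref{choice}) we can now fix $\eta$, and then $\eps_0$, such that $\|\lambda-1\|_\infty\le\delta$ for $\eps<\eps_0$. By Step 2, $u=\Se(q)$.

Let $A=A(q,\nabla u)$. We take $\eta$ so small that $\phi'\ge\phi'(t_0)/2$ and $\phi\ge\phi(t_0)/2$ at the values of $|\nabla u|/\eps$ on $Z$. Then (\ref{eig}) gives
\begin{equation}\label{stiff}
A\ge\frac{c_1}\eps\,I\qquad\mbox{on }Z\,.
\end{equation}
As $y\to0$ within one of the other sectors, $|\nabla u|$ tends to $t_1$ or to $\omega t_1$ by (\ref{gradu}). By (\ref{eig}), (\ref{t1}) and $\mu_\eps(t)\le1/t$,
\begin{equation}\label{soft}
A\le C_1I\qquad\mbox{off }Z\mbox{ in a neighbourhood of }y=0\,.
\end{equation}
The neighbourhood may depend on $\eps$, but the constants $c_1,C_1>0$ do not.

\medskip
{\it Step 4: A sensitivity that is positive in a half disc}

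Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,r_1]$ and $\psi(1)=1$. With $r=|x|$ put $\chi(x)=-\psi(r)\,x_2/r$. Let $h=(\chi,0)$ or $h=(0,\chi)$, and $w=L(q)h$. On the support of $\chi$ the velocity is radial, so that
\[
a(h,\nabla u)=\psi(r)\,\tilde b(r)\,\frac{x_2}r\,\frac xr\,,\qquad\mbox{where }\tilde b=b\ \mbox{ or }\ \tilde b=\phi_\eps\circ b\,.
\]
In either case $\tilde b$ is nonnegative, nondecreasing and of class $C^1$, and $\tilde b(1)>0$ for small $\eps$. By (\ref{LIN}),
\[
-\dv(A\nabla w)=(r\psi\tilde b)'\,\frac{x_2}{r^2}\,.
\]
The right-hand side is odd in $x_2$. On $\Omega^+=\Omega\cap\{x_2>0\}$ it is nonnegative and not identically zero. The functions $q$ and $u$ are even in $x_2$, so $w$ is odd by uniqueness and lies in $H^1_0(\Omega^+)$. It is continuous by Lemma \ref{lem-Lp}. The weak and strong maximum principles \cite[Theorems 8.1 and 8.19]{GilTru} give $w>0$ in $\Omega^+$.

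\medskip
{\it Step 5: The sensitivity is singular at the pinch}

Suppose that $\nabla w\in L^p(\Omega)^2$ with $2<p<\infty$, and put $\tau=1-2/p$. By Morrey's inequality, $w\le C|y|^\tau$ near $y=0$. We bound $\tau$ by means of Moser's logarithmic estimate \cite{Mos61}. We work in the variable $y$, which does not change the eigenvalues of $A$. Let $(s,\theta)$ be polar coordinates in the half plane $y_1>0$, with $|\theta|<\pi/2$.

Fix $s_0>0$ so small that in $\{s<2s_0\}$ the set $Z$ is the wedge $|\theta|<\theta_0$ and (\ref{soft}) holds. Let $s_1<s_0$ and $\ell=\log(s_0/s_1)$. Choose a Lipschitz function $\zeta=\zeta_1(\theta)\zeta_2(s)$ with values in $[0,1]$ such that
\begin{itemize}
\item $\zeta_1=1$ for $|\theta|\le\pi/6$, $\zeta_1=0$ for $|\theta|\ge\pi/3$, and $|\zeta_1'|\le2$;
\item $\zeta_2=1$ on $[s_1,s_0]$, $\zeta_2=0$ outside $[s_1/2,2s_0]$, and $|\zeta_2'|\le2/s$.
\end{itemize}
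In the rest of this step, $C$ may depend on $\eps$ and $p$ but not on $s_1$. For $s_1<s<s_0$ the gradient of $\zeta$ vanishes on $Z$. So by (\ref{soft}),
\[
\int A\nabla\zeta\cdot\nabla\zeta\,dy\le5C_1\ell+C\,.
\]
Testing the inequality $-\dv(A\nabla w)\ge0$ with $\zeta^2/w$ and applying the Cauchy--Schwarz inequality yields
\[
\int\zeta^2A\nabla\log w\cdot\nabla\log w\,dy\le4\int A\nabla\zeta\cdot\nabla\zeta\,dy\le20\,C_1\ell+C\,.
\]
For $|\theta|\le\theta_0$ we have $\log w(s_0,\theta)-\log w(s_1,\theta)\ge\tau\ell-C$. Hence by (\ref{stiff}), for large $\ell$ the left-hand side is at least
\[
\frac{c_1}\eps\int_{-\theta_0}^{\theta_0}\int_{s_1}^{s_0}(\partial_s\log w)^2\,s\,ds\,d\theta\ \ge\ \frac{2\theta_0c_1}\eps\,\frac{(\tau\ell-C)^2}\ell\,.
\]
Dividing by $\ell$ and letting $s_1\to0$, we obtain
\begin{equation}\label{tau}
\tau^2\le\frac{10\,C_1}{c_1\theta_0}\,\eps\,.
\end{equation}

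Now suppose that $\Se$ has an expansion of order $1+\alpha$ at $q$ along $h$, with $0<\alpha\le1$. Since $\delta\le1/2$, the parameter $q$ lies in a box with $K_e=\sqrt3$, and $p(\sqrt3)>4$. By Proposition \ref{prop-nec}, $\nabla w\in L^p(\Omega)^2$ for all $p<2+2\alpha$. So (\ref{tau}) holds for all $\tau\in(0,\alpha/(1+\alpha))$. This gives $\alpha\le C_0\sqrt\eps$ with $C_0=2\,(10C_1/(c_1\theta_0))^{1/2}$.
\end{proof}

\begin{corollary}\label{cor-pipe}
Let $\Omega$ be the unit disc, $g=2$, and let $Q$ be any box with $\underline f<1$. Then there are $c,C>0$ such that, for all small $\eps>0$,
\[
c\,\sqrt\eps\le\alpha_\eps(Q)\le C\,\sqrt\eps\,.
\]
For these $\eps$ there are interior points of $Q$ at which $\Se$ is not twice differentiable.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{th-holder}. For the rest, choose $(e_0,f_0)$ in the interior of $R$ with $f_0<1$. Apply Theorem \ref{th-pipe} with $\delta$ so small that $q$ is an interior point of $Q$.
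\end{proof}

The condition $\underline f<1$ says exactly that some admissible fluid flows. Indeed, if $\underline f\ge1$, then $\int_\Omega2v\,dx=-\int_\Omega x\cdot\nabla v\,dx\le\int_\Omega f|\nabla v|\,dx$ for all $v\in V$, so that $u=0$ solves (\ref{VI}) for every $q\in Q$.

\subsection{The exact exponent}

We return to a general cross-section and load. The box $Q$ is a complete metric space for the $L^1$ distance, and in this subsection ``residual'' refers to that metric. Put
\[
\mu_0=\phi'(0)/\eps\,,\qquad\sigma_-=\underline e+\underline f\mu_0\,,\qquad\sigma_+=\overline e+\overline f\mu_0\,,\qquad K_0=(\sigma_+/\sigma_-)^{1/2}.
\]

\begin{proposition}\label{prop-lam}
Let $g\ne0$ and $\eps>0$. For every $q$ in a residual subset of $Q$ there is $\delta e\in L^\infty(\Omega)$ such that $\nabla L(q)(\delta e,0)$ belongs to no $L^p(\Omega)^2$ with $p>p(K_0)$.
\end{proposition}

The proof uses the following facts on laminates. A probability measure on $\R^{4\times2}$ is a {\it laminate of finite order} if it arises from a Dirac mass by finitely many splittings. A splitting replaces an atom by two atoms that have the same total mass and barycentre and differ by a matrix of rank one. Let $\sum\theta_i\delta_{X_i}$ be such a laminate, with distinct atoms and barycentre $X$, and let $B$ be an open square. By M\"uller and \v Sver\'ak \cite[Lemma 3.2]{MulSve03}, for every sufficiently small $\eta>0$ there is a Lipschitz map $z:\overline B\to\R^4$ that vanishes on $\partial B$ and satisfies
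\begin{equation}\label{MS}
\big|\{x\in B:|X+\nabla z(x)-X_i|<\eta\}\big|=\theta_i|B|\qquad\mbox{for all }i\,.
\end{equation}

The idea is to build a staircase of the type used in \cite{Far03} that carries the flow and its sensitivity at the same time. The gradient of the flow stays small, while that of the sensitivity grows in the orthogonal direction. By (\ref{eig}), the linearized coefficient in that direction is exactly the ratio of stress to shear rate of the flow.

\medskip
\begin{proof}
For $p(K_0)<p<\infty$ and $n\in\N$ let
\[
Q_{p,n}=\{q\in Q:\ \|\nabla L(q)(\delta e,0)\|_p\le n\|\delta e\|_\infty\ \mbox{ for all }\delta e\in L^\infty(\Omega)\}\,.
\]
This set is closed by (\ref{L1cont}) and Fatou's lemma. Steps 1 to 4 show that its interior in the $L^1$ metric is empty.

\medskip
{\it Step 1: The constants of the staircase}

Choose $K_1\in(1,K_0)$ with $p\,(1-1/K_1)>2$. Put $\sigma_*=\sqrt{\sigma_-\sigma_+}$ and $\hi=K_1\sigma_*$. For small $t>0$ define $\sigma_1,\sigma_2,\lo$ and $s$ by
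\begin{equation}\label{means1}
\frac1{\sigma_1}=\frac t\hi+\frac{1-t}{\sigma_*}\,,\qquad\sigma_2=t\hi+(1-t)\sigma_*\,,
\end{equation}
\begin{equation}\label{means2}
\lo=\frac{\sigma_1\sigma_2}\hi\,,\qquad s\lo+(1-s)\sigma_1=\sigma_*\,.
\end{equation}
These relations give $\sigma_1-\sigma_*=\sigma_1(\sigma_2-\sigma_*)/\hi=\lo(\sigma_2-\sigma_*)/\sigma_2$. Inserting this in $(1-s)(\sigma_1-\sigma_*)=s(\sigma_*-\lo)$, we obtain
\begin{equation}\label{means3}
\frac s\lo+\frac{1-s}{\sigma_2}=\frac1{\sigma_*}\,.
\end{equation}
As $t\to0$,
\[
\lo\to\frac{\sigma_*}{K_1}\,,\qquad\frac{\sigma_1}{\sigma_*}=1+\Big(1-\frac1{K_1}\Big)t+{\cal O}(t^2)\,,\qquad s=t+{\cal O}(t^2)\,.
\]
We can therefore fix $t\in(0,1)$ such that $0<s<1$, $\sigma_-<\lo<\sigma_*$ and
\begin{equation}\label{Theta}
\Theta:=(1-s)(1-t)\,(\sigma_1/\sigma_*)^p>1\,.
\end{equation}

\medskip
{\it Step 2: A place where the shear rate is small}

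Let $q\in C^\infty(\overline\Omega)^2$ take its values in the interior of $R$. Such parameters are dense in $Q$ for the $L^1$ metric. Let $u=\Se(q)$. Difference quotients show that $u\in H^2_{\rm loc}(\Omega)$ and that each $\partial_iu$ solves an equation
\[
\dv\big(A(q,\nabla u)\nabla\partial_iu+F_i\big)=0\,,\qquad|F_i|\le C(1+|\nabla u|)\,.
\]
By (\ref{u-Lp}) and the theorem of De Giorgi and Nash \cite[Theorem 8.24]{GilTru}, $u\in C^1(\Omega)\cap C(\overline\Omega)$. Since $g\ne0$, we have $u\ne0$, so $u$ has an interior extremum and $\nabla u$ does not vanish identically. Hence $|\nabla u|$ takes all sufficiently small positive values.

Let $\sigma(x)=e(x)+f(x)\mu_\eps(|\nabla u(x)|)$, so that $a(q,\nabla u)=\sigma\nabla u$. Choose a compact interval ${\cal I}\subset(\sigma_-,\sigma_+)$ whose interior contains $\lo$, $\hi$ and the range of $e+f\mu_0$ on $\overline\Omega$. Since $\mu_\eps(\xi)\to\mu_0$ as $\xi\to0$, there are $\xi_0>0$ and $\theta\in(0,1)$ with the following two properties.
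\begin{itemize}
\item[(i)] If $0<\xi\le K_0\xi_0$, every number in ${\cal I}$ equals $\hat e+\hat f\mu_\eps(\xi)$ for some $(\hat e,\hat f)\in R$.
\item[(ii)] If $|\nabla u(x)|\le\xi_0$, then $\sigma(x)=\theta\sigma_*+(1-\theta)\hat\sigma(x)$ with $\hat\sigma(x)\in{\cal I}$.
\end{itemize}
Choose a square $B$ with closure in $\Omega$ on which $0<\xi_1\le|\nabla u|\le\xi_0$ for some constant $\xi_1$. This square can be taken as small as we like.

\medskip
{\it Step 3: The laminate}

A {\it state} is a quadruple $(E,T,E',T')$ of vectors in $\R^2$. It stands for the gradient and the stress of the flow and of the sensitivity. We call it {\it admissible} if
\begin{equation}\label{adm}
T=a(\hat q,E)\,,\qquad T'=A(\hat q,E)E'+\epsilon\,E
\end{equation}
for some $\hat q\in R$ and $\epsilon\in[-2\Lambda,2\Lambda]$. After rotating $T$ and $T'$ by a right angle, we regard a state as a $4\times2$ matrix. Two distinct states then differ by a matrix of rank one if, for some {\it normal} $\nu\ne0$, the differences of $E$ and of $E'$ are parallel to $\nu$ and those of $T$ and of $T'$ are orthogonal to $\nu$.

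Fix $x\in B$. Let $\nu_1,\nu_2$ be an orthonormal basis with $\nabla u(x)=\xi_x\nu_2$ and $\xi_x>0$. Define
\begin{align*}
X_0(\tau)&=(\xi_x\nu_2,\ \tau\xi_x\nu_2,\ 0,\ 0)\,,\\
X(\xi,\zeta;\tau_1,\tau_2)&=(\xi\nu_2,\ \tau_2\xi\nu_2,\ \zeta\nu_1+\xi\nu_2,\ \tau_1\zeta\nu_1-\tau_2\xi\nu_2)\,.
\end{align*}
For $\tau\in{\cal I}$ the state $X_0(\tau)$ is admissible by (i), with $\epsilon=0$. The state $X(\xi,\zeta;\tau,\tau)$ is admissible for $\tau\in{\cal I}$, $0<\xi\le K_0\xi_0$ and every $\zeta$. Indeed, take $\hat q$ from (i). By (\ref{eig}), the matrix $A(\hat q,\xi\nu_2)$ has the eigenvalue $\tau$ on $\nu_1$ and an eigenvalue $\tilde\tau\in(0,\Lambda]$ on $\nu_2$. So (\ref{adm}) holds with $\epsilon=-(\tau+\tilde\tau)$.

We start from $X_0(\sigma(x))$ and split it, by (ii), as
\[
X_0(\sigma(x))=\theta X_0(\sigma_*)+(1-\theta)X_0(\hat\sigma(x))\qquad\mbox{with normal }\nu_1\,.
\]
Next, $X_0(\sigma_*)$ is the midpoint of $X(\xi_x,\xi_x;\sigma_*,\sigma_*)$ and the admissible state obtained from it by reversing the signs of $E'$ and $T'$. This is a splitting with normal $\nu_1+\nu_2$.

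Now let $\xi'=\sigma_*\xi/\sigma_2$. By (\ref{means1})--(\ref{means3}) there are the splittings
\begin{align*}
X(\xi,\zeta;\sigma_*,\sigma_*)&=s\,X\Big(\frac{\sigma_*\xi}\lo,\zeta;\lo,\lo\Big)+(1-s)\,X(\xi',\zeta;\sigma_1,\sigma_2)\,,\\
X(\xi',\zeta;\sigma_1,\sigma_2)&=t\,X\Big(\xi',\frac{\sigma_1\zeta}\hi;\hi,\hi\Big)+(1-t)\,X\Big(\xi',\frac{\sigma_1\zeta}{\sigma_*};\sigma_*,\sigma_*\Big)\,,
\end{align*}
with normals $\nu_2$ and $\nu_1$, respectively. The last state has the same form as the first, with $\xi$ decreased and $\zeta$ multiplied by $\sigma_1/\sigma_*$. We perform this pair of splittings $N$ times, beginning with $\xi=\zeta=\xi_x$.

Since $\xi'<\xi$ and $\sigma_*/\lo<K_0$, all atoms of the resulting laminate are admissible. For fixed $N$ they are bounded uniformly in $x\in B$. The barycentre is $(\nabla u(x),a(q(x),\nabla u(x)),0,0)$. One atom has
\begin{equation}\label{atom}
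\mbox{mass}\ \ge\ \frac\theta2\,\big((1-s)(1-t)\big)^N\qquad\mbox{and}\qquad|E'|\ge\Big(\frac{\sigma_1}{\sigma_*}\Big)^N\xi_1\,.
\end{equation}

\medskip
{\it Step 4: From the laminate to solutions}

Fix $N$ and divide $B$ into $j^2$ equal squares. On each of them apply (\ref{MS}), with some $\eta\le1/j$, to the laminate that belongs to its centre. Extension by zero gives Lipschitz functions $z_1,\dots,z_4$ on $\Omega$. Put
\[
u_j^*=u+z_1\,,\qquad T_j=a(q,\nabla u)+\nabla^\perp z_2\,,\qquad w_j^*=z_3\,,\qquad T_j'=\nabla^\perp z_4\,,
\]
where $\perp$ undoes the rotation in Step 3. Then $-\dv T_j=g$ and $\dv T_j'=0$.

The functions $q$ and $\nabla u$ are uniformly continuous on $B$. So at almost every point of $B$ the state $(\nabla u_j^*,T_j,\nabla w_j^*,T_j')$ is close to an atom, with an error that tends to zero uniformly as $j\to\infty$. Let $q_j$ and $\delta e_j$ take at that point the values $\hat q$ and $\epsilon$ of this atom in (\ref{adm}). Outside $B$ put $q_j=q$ and $\delta e_j=0$. Then
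\[
q_j\in Q\,,\qquad\|q_j-q\|_1\le C|B|\,,\qquad\|\delta e_j\|_\infty\le2\Lambda\,.
\]
By (\ref{stab1}), $\Se(q_j)-u_j^*\to0$ in $V$. The gradients $\nabla w_j^*$ are uniformly bounded and $D\Phi$ is Lipschitz continuous. Hence (\ref{stab2}) gives $L(q_j)(\delta e_j,0)-w_j^*\to0$ in $V$. From (\ref{MS}), (\ref{atom}) and convergence in measure we conclude
\[
\liminf_{j\to\infty}\|\nabla L(q_j)(\delta e_j,0)\|_p^p\ \ge\ \frac\theta2\,\xi_1^p\,|B|\,\Theta^N.
\]
By (\ref{Theta}) this exceeds $(2\Lambda n)^p$ if $N$ is large. Then $q_j\notin Q_{p,n}$ for large $j$. As $B$ was arbitrarily small, $Q_{p,n}$ has empty interior.

\medskip
{\it Step 5: Choice of the direction}

Let $p_i$ decrease strictly to $p(K_0)$. The complement of $\bigcup_{i,n}Q_{p_i,n}$ is residual in $Q$. For $q$ in this complement, the sets
\[
\{\delta e\in L^\infty(\Omega):\ \|\nabla L(q)(\delta e,0)\|_{p_i}\le n\}\,,\qquad i,n\in\N\,,
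\]
are closed, convex and symmetric, and none contains a ball around $0$. So they have empty interior, and by Baire's theorem some $\delta e$ lies in none of them.
\end{proof}

\begin{theorem}\label{th-exact}
Let $g\ne0$, $\underline f=0$, $\phi'(0)=m$ and $K_\eps>2$. Then
\[
\alpha_\eps(Q)=\frac1{K_\eps-1}\,.
\]
More precisely:
\begin{enumerate}
\item For every $q$ in a residual subset of $Q$ there is a direction $(\delta e,0)$ along which $\Se$ has no expansion of order $1+\alpha$ with $1/(K_\eps-1)<\alpha\le1$.
\item For every $\alpha\in(1/(K_\eps-1),1]$, the expansion of order $1+\alpha$ fails at some interior point of $Q$ along some direction.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Here $K_0=K_\eps>K_e$. Take $q$ and $\delta e$ from Proposition \ref{prop-lam}. If $\alpha>1/(K_0-1)$, then both $2+2\alpha$ and $p(K_e)$ exceed $p(K_0)$. An expansion of order $1+\alpha$ would therefore contradict Proposition \ref{prop-nec}.
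\item Shrink all four bounds of $R$ slightly. For the smaller box, $K_0$ is as close to $K_\eps$ as we wish, and $K_e$ has decreased. So we can arrange $K_0>K_e$ and $\alpha>1/(K_0-1)$ for that box, and the same argument applies. The smaller box lies in the interior of $Q$.
\end{enumerate}
Assertion 2 gives $\alpha_\eps(Q)\le1/(K_\eps-1)$, and Theorem \ref{th-holder} gives the reverse inequality.
\end{proof}

\begin{example}
Take either of the two analytic densities in Example \ref{ex-dens}, the bounds $1\le e\le2$ and $0\le f\le1$, and $\eps=10^{-4}$. For every load $g\ne0$,
\[
\alpha_\eps(Q)=(\sqrt{5002}-1)^{-1}\approx0.014\,.
\]
\end{example}

\section{The optimization approach}\label{sec:5}

For an observation $\grave v\in V$, the regularized misfit function of \cite{Gwi20} is
\[
J_\eps(q)=\frac12\,\|\Se(q)-\grave v\|_V^2\,.
\]
By Theorem \ref{th-holder}, its derivative is H\"older continuous on $Q$ with every exponent $\alpha<\alpha_\eps(Q)$. We show that passing from the state to this scalar quantity gains nothing in general.

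\begin{theorem}\label{th-misfit}
Let $0<\alpha_0<1$. Suppose that $\Se$ has no expansion of order $1+\alpha$ at $q$ along $h$ for any $\alpha\in(\alpha_0,1]$, as in Theorems \ref{th-pipe} and \ref{th-exact}. Then for all $\grave v$ in a residual subset of $V$ and all $\alpha\in(\alpha_0,1]$,
\[
\limsup_{t\downarrow0}\ t^{-1-\alpha}\,\big|J_\eps(q+th)-J_\eps(q)-t\,J_\eps'(q)h\big|=\infty\,.
\]
In particular, $t\mapsto J_\eps(q+th)$ has no second derivative at $t=0$, and its first derivative is not Lipschitz continuous near $0$.
\end{theorem}

\begin{proof}
Put $u=\Se(q)$ and ${\cal R}(t)=\Se(q+th)-u-tL(q)h$. Then
\[
J_\eps(q+th)-J_\eps(q)-t\,J_\eps'(q)h=\langle u-\grave v,{\cal R}(t)\rangle_V+\frac12\,\|\Se(q+th)-u\|_V^2\,,
\]
and the last term is ${\cal O}(t^2)$. For each $\alpha\in(\alpha_0,1]$ there are $t_j\downarrow0$ with $t_j^{-1-\alpha}\|{\cal R}(t_j)\|_V\to\infty$. By the Banach--Steinhaus theorem, the numbers $t_j^{-1-\alpha}\langle u-\grave v,{\cal R}(t_j)\rangle_V$ are unbounded for all $\grave v$ in a residual set. It remains to intersect these sets along a sequence of exponents that decreases to $\alpha_0$.
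\end{proof}

A residual set is dense, so the theorem applies to observations arbitrarily close to the exact data $\Se(q)$.

\begin{remark}
For the existence of minimizers, \cite{Gwi20} restricts the parameters to Hilbert spaces that are compactly imbedded in $L^\infty(\Omega)$ and adds their squared norms to $J_\eps$. This assumption does not exclude our examples. Each of them involves a single line $q+th$, which lies in a finite dimensional space, and the added terms are polynomials in $t$.
\end{remark}

\begin{remark}
Our examples use rough parameters, and we do not claim that expansions fail at smooth ones. However, for $\alpha>\alpha_\eps(Q)$ the estimate (\ref{holder}) is false even if $q$ and $\tilde q$ are required to be smooth. To see this, extend two arbitrary parameters in $Q$ by the same constant in $R$ and mollify them. This keeps them in $Q$ and does not increase their $L^\infty$ distance. By (\ref{L1cont}), the estimate for smooth parameters would then carry over to all of $Q$.
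\end{remark}

\section{Concluding remarks - An outlook}\label{sec:6}

For Bingham pipe flow with bounded measurable parameters, the differentiability theorem of \cite{Gwi20} can be improved by a H\"older exponent of order $\sqrt\eps$. In the two settings of section 4 it cannot be improved further, however smooth the density is. A theory of second order for the regularized identification problem must therefore assume more than pointwise bounds on the parameters, or observe the state in a weaker way.

Some questions remain open. We have not decided whether (\ref{holder}) holds at the critical exponent $1/(K_\eps-1)$ itself. For $\underline f>0$ we have the exact order $\sqrt\eps$ in the circular pipe, but not the constant. It would also be of interest to know how much smoothness is regained if the misfit is measured in $L^2(\Omega)$.

Finally, the obstruction comes from the fact that the smoothed modulus acts on the gradient, which has no spare integrability in $V$. In the plane boundary friction problems of \cite{Gwi20} it acts on a trace, which lies in every $L^p$ with $p<\infty$, and our examples do not apply. For elastic contact in three dimensions, traces of functions of finite energy lie in general only in $L^4$. Whether this limits the smoothness of the regularized solution map is a natural next question.

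\end{document}
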